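# Improving the Marcus–Roth Bound for Sliding-Window and Runlength-Limited Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goyal and Kiah (2024) gave procedures that evaluate the Gilbert–Varshamov (GV) curve of a binary constrained system and its weight-based improvement by Marcus and Roth (GV-MR). We study the bound obtained by optimizing the same argument over all distributions on constrained words. For every nontrivial sliding-window or runlength-limited constraint, we prove that it strictly exceeds GV-MR at each positive relative distance where GV-MR is positive. For sliding-window constraints at small relative distance, we give it in closed form, with no product graph, and show that it exceeds the Marcus–Roth bound of every finite order. Finally, we consider the $(L-1,\infty)$-runlength constraint at relative distance $2(1-L^{-\alpha})/L$, with $0<\alpha<1$ fixed and $L\to\infty$. Here the bound equals the optimal code rate up to a factor $1+o(1)$, and for $\alpha>2/3$ it exceeds GV-MR by a factor $\Omega(L^{3\alpha-2}\log L)$.

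## I. Introduction

Recording devices restrict the lengths of runs in stored words [5], and energy-harvesting receivers need enough ones in every window [6]. When such a system must also correct errors, one seeks a large set of constrained words with prescribed minimum Hamming distance.

The basic existence result is the *Gilbert–Varshamov (GV) bound*. Kolesnik and Krachkovsky [2] extended it to constrained systems, and Gu and Fuja [3] sharpened its finite-length form. Marcus and Roth [4] raised the asymptotic rate by keeping only words with prescribed empirical statistics. Goyal and Kiah [1] parametrized the GV curve and gave a plotting procedure for the *GV-MR bound*, in which the statistic is the Hamming weight. As far as we know, the Marcus–Roth bound is still the best general asymptotic lower bound. It is the asymptotic benchmark in the recent work [7].

All these bounds estimate the probability that two independent random words are close, and they draw the words from a Markov chain on a fixed graph. In this paper we allow every distribution, and we call the result the *energy bound*. Its validity is the classical expurgation argument (see [8], [9], and [10] for a multi-letter form). Our task is to evaluate it and to prove that it gives better codes.

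We outline the methods and their origins. The optimization is convex and behaves well under products, as Jelinek [11] observed for expurgated exponents. Its finite-length value is the maximum diversity of Leinster and Meckes [12]. If GV-MR attained the energy bound, a certain matrix semigroup would have constant spectral radius, and we exclude this by an argument in the spirit of Protasov and Voynov [13]. For sliding windows we find the optimal distribution by inverting a Z-channel. We prove that it is nonnegative by an induction modelled on those of Shearer [14] and of Scott and Sokal [15]. For long runs we adapt the unpredictable paths of Benjamini, Pemantle and Peres [16] and of Häggström and Mossel [17].

The next section defines the bounds and lists our results.

## II. Preliminaries

Let $\Sigma=\{0,1\}$. Logarithms are to base two. A word $u$ has length $|u|$, weight $\mathrm{wt}(u)$, and $\zeta(u)$ zeros. We write $d_H$ for the Hamming distance, and $v\le u$ for the coordinatewise order.

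A *constrained system* $\mathcal S$ is the set of labels of paths in a labelled graph $\mathcal G$, and $\mathcal S_n=\mathcal S\cap\Sigma^n$. As in [1], **we assume throughout that $\mathcal G$ is deterministic and primitive**. Except in Section VI, each label is one bit. Let $G_\sigma$ be the adjacency matrix of the edges labelled $\sigma$. For matrices indexed by bits, a word as subscript denotes the product, so that $G_u=G_{u_1}\cdots G_{u_n}$. The spectral radius is denoted by $\Lambda(\cdot)$.

Let $A(n,t;\mathcal S)$ be the largest size of a code in $\mathcal S_n$ with minimum distance at least $t$. We study
$$R(\delta)=\limsup_{n\to\infty}\tfrac1n\log A(n,\lfloor\delta n\rfloor;\mathcal S).$$

We use two families of constraints.

- For $1\le w<L$, the *$(L,w)$-sliding-window constraint (SWCC)* allows at most $L-w$ zeros in each subword of length at most $L$.
- For $0\le d<k\le\infty$, the *$(d,k)$-runlength-limited (RLL) constraint* requires at least $d$ zeros between consecutive ones and forbids more than $k$ consecutive zeros. We always exclude the unconstrained case $(0,\infty)$.

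Exchanging zeros and ones turns the $(L,L-1)$-SWCC into the $(L-1,\infty)$-RLL constraint. This changes none of the bounds below.

### A. Review of the Marcus–Roth Bound

The bound of *order* $m$ prescribes the frequencies $\mathbf p=(p_a)_{a\in\mathcal S_m}$ of the subwords of length $m$. Let $N_a(u)$ count the occurrences of $a$ in $u$. For a positive vector $\mathbf x=(x_a)_{a\in\mathcal S_m}$ and $0<y\le1$, put $\mathbf x(u)=\prod_a x_a^{N_a(u)}$ and
$$c(\mathbf x)=\lim_n\tfrac1n\log\sum_{u\in\mathcal S_n}\mathbf x(u),\qquad t(\mathbf x,y)=\lim_n\tfrac1n\log\sum_{u,v\in\mathcal S_n}\mathbf x(u)\mathbf x(v)y^{d_H(u,v)}.$$
Both are logarithms of Perron eigenvalues of primitive matrices. In the dual form used in [1], the bound is
$$R^{(m)}_{\rm MR}(\delta)=\sup\{2S(\mathbf p)-\widetilde T(\mathbf p,\delta):S(\mathbf p)>-\infty\},$$
where
$$S(\mathbf p)=\inf_{\mathbf x}\{c(\mathbf x)-\mathbf p\cdot\log\mathbf x\},\qquad \widetilde T(\mathbf p,\delta)=\inf_{\mathbf x,y}\{t(\mathbf x,y)-2\mathbf p\cdot\log\mathbf x-\delta\log y\}.$$

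**Lemma 1.** *Let $\Phi(\mathbf x,y)=2c(\mathbf x)-t(\mathbf x,y)$. Then $R^{(m)}_{\rm MR}(\delta)=\sup_{\mathbf x,y}\{\delta\log y+\Phi(\mathbf x,y)\}$.*

*Proof.* Write $-\widetilde T$ as a supremum over $(\mathbf x,y)$, and exchange it with the supremum over $\mathbf p$. Then use $\sup_{\mathbf p}\{S(\mathbf p)+\mathbf p\cdot\log\mathbf x\}=c(\mathbf x)$, which holds because $c$ is finite and convex in $\log\mathbf x$. ∎

In particular, the bound is nondecreasing in $m$. The GV-MR bound of [1] is $R_{\rm MR}=R^{(1)}_{\rm MR}$. In that case we may take $\mathbf x(u)=x^{\mathrm{wt}(u)}$, and
$$\Phi(x,y)=2\log\Lambda(C(x))-\log\Lambda(D(x,y)),$$
where
$$C(x)=G_0+xG_1,\qquad D(x,y)=G_0\otimes T_0+xG_1\otimes T_1,\qquad T_0=C(xy),\quad T_1=yC(x/y).\tag{1}$$
The matrix $D$ is the unreduced form of the distance matrix in [1]. Fixing $x=1$ gives the GV bound.

The *energy* of a distribution $P$ on a set $\mathcal A\subseteq\Sigma^n$ is
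$$E_y(P)=\sum_{u,v}P(u)P(v)y^{d_H(u,v)}.$$
If $P_{\mathbf x,n}$ is the distribution on $\mathcal S_n$ proportional to $\mathbf x(u)$, then
$$\Phi(\mathbf x,y)=-\lim_n\tfrac1n\log E_y(P_{\mathbf x,n}).\tag{2}$$
Put $M(\mathcal A,y)=1/\min_PE_y(P)$ and $M_n(y)=M(\mathcal S_n,y)$. The *energy bound* is
$$R_{\rm E}(\delta)=\sup_{0<y\le1}\{\delta\log y+\Gamma(y)\},\qquad\text{where}\quad\Gamma(y)=\lim_n\tfrac1n\log M_n(y).$$

### B. Our Contributions

(A) In Section III, we show that $R\ge R_{\rm E}\ge R^{(m)}_{\rm MR}$ for all $m$. We evaluate $R_{\rm E}$ to any accuracy $\epsilon$ by convex quadratic programs, whose size is exponential in $1/\epsilon$.

(B) In Section IV, we prove that $R_{\rm E}(\delta)>R_{\rm MR}(\delta)$ for every SWCC and RLL constraint, whenever $\delta>0$ and $R_{\rm MR}(\delta)>0$. This covers all four SWCC and RLL examples plotted in [1].

(C) In Section V, we determine $\Gamma(y)$ on an explicit interval for monotone constraints of finite type. For SWCCs and small $\delta$, this gives $R_{\rm E}(\delta)$ in closed form, and we prove that it exceeds $R^{(m)}_{\rm MR}(\delta)$ for every $m$. Section VI treats single-state presentations.

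(D) In Section VII, we determine $R(\delta)$ up to a factor $1+o(1)$ for the $(L-1,\infty)$-RLL constraint at $\delta=2(1-L^{-\alpha})/L$, as $L\to\infty$ with $0<\alpha<1$ fixed. The energy bound attains this rate. For $\alpha>2/3$, GV-MR misses it by a power of $L$.

## III. Evaluating the Energy Bound

Fix $g\ge1$ such that $(G_0+G_1)^g$ has positive entries.

**Theorem 2.** *The limit $\Gamma(y)$ exists, and for every $n\ge1$,*
$$\frac{\log M_n(y)}{n+g}\le\Gamma(y)\le\frac{\log M_n(y)}{n}.\tag{3}$$
*Moreover, $R(\delta)\ge R_{\rm E}(\delta)\ge R^{(m)}_{\rm MR}(\delta)$ for all $\delta>0$ and $m\ge1$.*

The theorem yields the following procedure.

**Procedure 1 (energy bound for fixed $\delta>0$).**

*Input:* the graph $\mathcal G$ and a tolerance $\epsilon>0$.

*Output:* a rate $\widehat R$ with $\widehat R\le R_{\rm E}(\delta)\le\widehat R+\epsilon$.

1. Set $J=\lceil2/\epsilon\rceil$, $n=gJ$, and $y_j=2^{-j/(\delta J)}$ for $0\le j\le J$.
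2. Compute each $M_n(y_j)$ by minimizing the convex quadratic form $E_{y_j}$ over the simplex.
3. Return $\widehat R=\max_j\{-j/J+(\log M_n(y_j))/(n+g)\}$.

To see that this is correct, note that $1\le M_n(y)\le2^n$. Hence the two ends of (3) differ by at most $1/J$, and $\delta\log y+\Gamma(y)\le0$ for $y\le y_J$. Since $\Gamma$ is nonincreasing, rounding any larger $y$ down to the grid loses at most another $1/J$.

The proof of Theorem 2 uses Jelinek's product argument [11].

**Lemma 3.** *The form $E_y$ is convex, and $M(\mathcal A\times\mathcal B,y)=M(\mathcal A,y)M(\mathcal B,y)$.*

*Proof.* The matrix $K=(y^{d_H(u,v)})$ is a tensor power of $\begin{pmatrix}1&y\\y&1\end{pmatrix}$, so it is positive semidefinite. Let $P_{\mathcal A}$ minimize the energy on $\mathcal A$. Moving mass towards a point $u\in\mathcal A$ cannot lower the energy, so $(KP_{\mathcal A})(u)\ge E_y(P_{\mathcal A})$. The same holds for $\mathcal B$.

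Hence $P=P_{\mathcal A}\otimes P_{\mathcal B}$ satisfies $KP\ge E_y(P)$ on $\mathcal A\times\mathcal B$. For any distribution $Q$ on this set, Cauchy–Schwarz gives
$$E_y(Q)E_y(P)\ge(Q^{\mathsf T}KP)^2\ge E_y(P)^2.$$
So $P$ is a minimizer. ∎

*Proof of Theorem 2.* Since $\mathcal S_{n+n'}\subseteq\mathcal S_n\times\mathcal S_{n'}$, Lemma 3 gives $M_{n+n'}\le M_nM_{n'}$. Fekete's lemma yields the limit and the upper bound in (3).

Any $j$ words of $\mathcal S_n$ can be joined into a word of $\mathcal S$ by inserting $g$ bits between consecutive words. The inserted bits cannot decrease distances. Choosing the $j$ words independently shows that $M_{j(n+g)-g}\ge M_n^j$, which gives the lower bound.

The Motzkin–Straus theorem ([9]; see [10, Theorem 1]) states that $1/A(n,t;\mathcal S)$ is the minimum of $\Pr[d_H(U,V)<t]$ over i.i.d. pairs $U,V$ in $\mathcal S_n$. If their law is $P$, this probability is at most $y^{-t}E_y(P)$. Thus $A(n,t;\mathcal S)\ge y^tM_n(y)$, and $R\ge R_{\rm E}$. Finally, (2) gives $\Phi(\mathbf x,y)\le\Gamma(y)$, and Lemma 1 gives $R_{\rm E}\ge R^{(m)}_{\rm MR}$. ∎

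## IV. Strict Improvement of the GV-MR Curve

**Theorem 4.** *Suppose that some binary word is not in $\mathcal S$, and that*

1. *$C(x)$ is nonsingular for all $x>0$;*
2. *at some state, the labels of the closed walks generate the free group on $\{0,1\}$;*
3. *$\Lambda(C(x))^2/\Lambda(C(x^2))\to1$ as $x\to0$ and as $x\to\infty$.*

*Then $R_{\rm E}(\delta)>R_{\rm MR}(\delta)$ for every $\delta>0$ with $R_{\rm MR}(\delta)>0$. In particular, this conclusion holds for every SWCC and every RLL constraint.*

We first check the hypotheses for the two families. The case $k=\infty$ follows from the SWCC case by complementation.

**Lemma 5.** *Every SWCC, and every RLL constraint with $k<\infty$, has a presentation satisfying conditions 1–3 in which $\det C(x)$ is a nonzero monomial.*

*Proof.* For the RLL constraint, take the states $0,\dots,k$. There is an edge $i\to i+1$ labelled $0$ for $i<k$, and an edge $i\to0$ labelled $1$ for $i\ge d$. Then $\det C(x)=\pm x$. The closed walks $0^d1$ and $0^{d+1}1$ at state $0$ give aperiodicity and condition 2. The Perron eigenvalue satisfies $x\sum_{j=d+1}^{k+1}\Lambda^{-j}=1$. So $\Lambda\sim x^{1/(d+1)}$ as $x\to\infty$, and $\Lambda\sim x^{1/(k+1)}$ as $x\to0$. This gives condition 3.

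For the SWCC, the states are the $w$-subsets $I$ of $\{1,\dots,L\}$ (cf. [6]). They record the ages of the last $w$ ones. The edges are
$$I\xrightarrow{0}I+1\quad(\text{if }L\notin I),\qquad I\xrightarrow{1}\{1\}\cup\big((I\setminus\{\max I\})+1\big).$$
The state $\{1,\dots,w\}$ communicates with every state, and it has closed walks labelled $1$ and $01^w$. This gives primitivity and condition 2.

A state not containing $1$ has a single incoming edge. These edges start at exactly the states not containing $L$, and every remaining state has a single outgoing edge. So exactly one permutation contributes to $\det C(x)$.

As $x\to\infty$, we have $C(x)/x\to G_1$, which has row sums one. Hence $\Lambda(C(x))\sim x$. Next, let $s(I)$ be the sum of the elements of $I$, and multiply the $(I,I')$ entry of $C(x)$ by $x^{(s(I')-s(I)-w)/L}$. The resulting matrix is similar to $x^{-w/L}C(x)$. Its entries are $1$ on edges labelled $0$, and $x^{1-(\max I)/L}$ on edges labelled $1$. As $x\to0$, it tends to a matrix with row sums one. Hence $\Lambda(C(x))\sim x^{w/L}$, and condition 3 follows. ∎

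*Proof of Theorem 4.* Suppose that $\delta>0$ and $R_{\rm E}(\delta)=R_{\rm MR}(\delta)>0$.

*Step 1: the GV-MR optimum is attained.* Since $E_y(P)\ge\sum_uP(u)^2$, we have
$$\Phi(x,y)\le2\log\Lambda(C(x))-\log\Lambda(C(x^2))\le1.$$
By condition 3, a maximizing sequence in Lemma 1 keeps $x$ away from $0$ and $\infty$. Since $\delta>0$, it keeps $y$ away from $0$. Also, $\Phi(x,1)=0$. So the supremum is attained at some $0<x<\infty$ and $0<y<1$. Our assumption forces $\Phi(x,y)=\Gamma(y)$.

*Step 2: all closed walks have the same growth rate.* Write $\Lambda_C$ and $\Lambda_D$ for the Perron eigenvalues of $C(x)$ and $D(x,y)$. Let $\boldsymbol\ell_C,\mathbf e_C$ and $\boldsymbol\ell_D,\mathbf e_D$ be their positive left and right eigenvectors, with each pair having inner product one.

Fix $a\in\mathcal S$ and consider the weights $x^{\mathrm{wt}(u)}2^{\theta N_a(u)}$. By (2), the corresponding value of $2c-t$ is at most $\Gamma(y)$, with equality at $\theta=0$. So its derivative vanishes there.

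By the standard perturbation formula for Perron eigenvalues, the derivatives of $c$ and $t$ are the mean frequencies of $a$ under the stationary Markov chains associated with $C$ and $D$. For $t$, the two coordinates contribute equally. Therefore
$$\frac{x^{\mathrm{wt}(a)}\,\boldsymbol\ell_C^{\mathsf T}G_a\mathbf e_C}{\Lambda_C^{|a|}}=\frac{x^{\mathrm{wt}(a)}\,\boldsymbol\ell_D^{\mathsf T}(G_a\otimes T_a)\mathbf e_D}{\Lambda_D^{|a|}}.$$

Put $\widehat T_\sigma=(\Lambda_C/\Lambda_D)T_\sigma$. Since $G_a$ is a nonzero zero-one matrix and $T_a$ is nonnegative, the identity shows that $\|\widehat T_a\|$ lies between two positive constants independent of $a\in\mathcal S$.

Let $\mathcal W$ be the monoid of labels of closed walks at the state in condition 2. Taking $a=u^j$ and letting $j\to\infty$ gives
$$\Lambda(\widehat T_u)=1\qquad\text{for all }u\in\mathcal W.\tag{4}$$

*Step 3: a multiplicative functional.* Fix a nonempty $b\in\mathcal W$. Both $T_0$ and $T_1$ have the zero pattern of $G_0+G_1$, so $\widehat T_b$ is primitive. Hence $\widehat T_b^{\,j}\to\mathbf e\boldsymbol\ell^{\mathsf T}$ for some positive vectors $\mathbf e,\boldsymbol\ell$. Define $\varphi(X)=\boldsymbol\ell^{\mathsf T}X\mathbf e$. By (4) and the continuity of the spectral radius,
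$$\varphi(\widehat T_u)=\Lambda(\widehat T_u\mathbf e\boldsymbol\ell^{\mathsf T})=\lim_j\Lambda(\widehat T_{ub^j})=1\qquad(u\in\mathcal W).$$
So $\varphi$ is multiplicative on the unital algebra $\mathfrak A$ spanned by these matrices.

By (1) and condition 1, the matrices $T_0$ and $T_1$ are invertible. By Cayley–Hamilton, $\mathfrak A$ contains the inverses of its invertible elements. Condition 2 therefore gives $T_0,T_1\in\mathfrak A$. Since
$$T_0-yT_1=(1-y^2)G_0,\qquad T_1-yT_0=x(1-y^2)G_1,$$
we also have $G_0,G_1\in\mathfrak A$.

Both labels occur in $\mathcal G$, so $\varphi(G_0)$ and $\varphi(G_1)$ are positive. Hence $\varphi(G_u)>0$ for every binary word $u$. But $G_u=0$ when $u\notin\mathcal S$, a contradiction. ∎

## V. An Explicit Curve for Monotone Constraints

Call a set of words *monotone* if it is closed under changing zeros to ones. Say that $\mathcal S$ has *span* $\kappa\ge1$ if
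$$ab\in\mathcal S,\quad bc\in\mathcal S,\quad\mathrm{wt}(b)\ge\kappa\quad\Longrightarrow\quad abc\in\mathcal S.$$
Every constraint of finite type has a finite span. The $(L,w)$-SWCC is monotone and has span $w$, because a window lying in neither $ab$ nor $bc$ contains $b$.

In this section and the next, we write
$$z=\frac{1-y}{1+y},\qquad r=\frac{y}{1+y},\qquad\Lambda_0(z)=\Lambda(G_1+zG_0),\qquad y_\kappa=\frac{\kappa^\kappa}{(\kappa+1)^{\kappa+1}-\kappa^\kappa}.$$

**Theorem 6.** *Let $\mathcal S$ be monotone with span $\kappa$. Then $\Gamma(y)\le\log\Lambda_0(z)$ for $0<y\le1$, with equality for $y\le y_\kappa$. Consequently, $R(\delta(y))\ge\rho(y)$ for $0<y\le y_\kappa$, where*
$$\delta(y)=\frac{1-z^2}{2}\cdot\frac{\Lambda_0'(z)}{\Lambda_0(z)},\qquad\rho(y)=\delta(y)\log y+\log\Lambda_0(z).$$

**Theorem 7.** *For every $(L,w)$-SWCC there is a $\delta_0>0$ such that, for all $0<\delta\le\delta_0$ and all $m\ge1$,*
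$$R_{\rm E}(\delta)=\max_{0<y\le y_w}\{\delta\log y+\log\Lambda_0(z)\}>R^{(m)}_{\rm MR}(\delta).$$
*If $w=L-1$, one may take $\delta_0=\delta(y_w)$, and $R_{\rm E}(\delta(y))=\rho(y)$ for $0<y\le y_w$.*

The gap in Theorem 7 depends on $m$, and we do not claim that it stays positive as $m\to\infty$. The curve $(\delta(y),\rho(y))$ is easier to plot than those in [1], since it needs no product graph and no root finding. For the $(10,7)$-SWCC, the matrix has $120$ rows, whereas the reduced distance matrix has $7260$.

**Example 8.** For the $(2,1)$-SWCC, or equivalently the $(1,\infty)$-RLL constraint, put $s=\sqrt{(5-3y)/(1+y)}$. Then, for $0<y\le1/3$,
$$\delta(y)=\frac{4y}{(1+y)^2s(1+s)},\qquad\rho(y)=\delta(y)\log y+\log\frac{1+s}{2}.$$
This covers $\delta\le(3-\sqrt3)/8\approx0.158$. At the endpoint the rate is about $0.199$. For illustration, numerical maximization gives about $0.187$ for GV and $0.195$ for GV-MR there. For the $(3,2)$-SWCC, the running example of [1], we have $\Lambda_0^3=\Lambda_0^2+z$, $y_2=4/23$ and $\delta_0\approx0.063$.

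Theorem 6 rests on two lemmas. Let $W$ be the memoryless Z-channel that turns each zero into a one with probability $y$.

**Lemma 9.** *Let $\mathcal A\subseteq\Sigma^n$ be nonempty and monotone, and let $0<y<1$. If $P$ is a distribution on $\mathcal A$ and $Q$ is its image under $W$, then*
$$E_y(P)=\sum_{v\in\mathcal A}Q(v)^2z^{-\zeta(v)}.\tag{5}$$
*Hence $M(\mathcal A,y)\le Z:=\sum_{v\in\mathcal A}z^{\zeta(v)}$. Equality holds if, for all $u\in\mathcal A$,*
$$F(u):=\sum_{v\in\mathcal A,\ v\le u}(-r)^{d_H(u,v)}\ge0.$$

*Proof.* We have $\sum_vW(v|u)W(v|u')z^{-\zeta(v)}=y^{d_H(u,u')}$. Indeed, both sides factor over the coordinates. For the bit pairs $(1,1)$, $(0,1)$ and $(0,0)$, the left side equals $1$, $y$ and $y^2+(1-y)^2/z=1$, respectively. Monotonicity keeps $Q$ on $\mathcal A$, so (5) follows.

Cauchy–Schwarz now gives $E_y(P)\ge1/Z$, with equality when $Q(v)=z^{\zeta(v)}/Z$ on $\mathcal A$. On one bit, the inverse of $W$ fixes $1$. It sends $0$ to $0$ with weight $1/(1-y)$, and to $1$ with weight $-y/(1-y)$. Applying the inverse to this $Q$ gives
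$$P(u)=(1+y)^{-\zeta(u)}F(u)/Z.$$
This function has total mass one and vanishes outside $\mathcal A$. It is a distribution when $F\ge0$. ∎

**Lemma 10.** *If $\mathcal S$ is monotone with span $\kappa$ and $0<y\le y_\kappa$, then $F>0$ on $\mathcal A=\mathcal S_n$.*

*Proof.* Put $\theta=\kappa/(\kappa+1)$. The hypothesis on $y$ says that $r\le\theta^\kappa(1-\theta)$. Define
$$F(a,b)=\sum_{c\le b,\ ac\in\mathcal S}(-r)^{d_H(b,c)}.$$
By monotonicity, this is zero when $ab\notin\mathcal S$. For $ab\in\mathcal S$, we prove by induction on $|b|$ that $F(a,b)>0$, and that
$$\theta^\sigma F(a\sigma,b')\le F(a,b)\le F(a\sigma,b')\qquad\text{if }b=\sigma b',\ \sigma\in\Sigma.\tag{6}$$

If $b$ is empty, then $F(a,b)=1$. If $\sigma=0$, then (6) holds with equality. If $\sigma=1$, then
$$F(a,b)=F(a1,b')-rF(a0,b'),$$
and we may assume that $a0b'\in\mathcal S$.

Write $b'=ef$, where $e$ is the shortest prefix of weight $\kappa$. If there is no such prefix, take $e=b'$. We claim that $F(a0e,f)=F(a1e,f)$. When $f$ is empty, both equal one. Otherwise $\mathrm{wt}(e)=\kappa$, and for each $c\le f$ the span condition gives
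$$a0ec\in\mathcal S\iff ec\in\mathcal S\iff a1ec\in\mathcal S.$$
This proves the claim. Applying the induction hypothesis to each letter of $e$, we get
$$0<F(a0,b')\le F(a0e,f)=F(a1e,f)\le\theta^{-\kappa}F(a1,b').$$
Since $r\theta^{-\kappa}\le1-\theta$, both (6) and positivity follow. The lemma is the case where $a$ is empty. ∎

*Proof of Theorem 6.* The sum $\sum_{v\in\mathcal S_n}z^{\zeta(v)}$ has exponential growth rate $\log\Lambda_0(z)$. For $y<1$, apply Lemmas 9 and 10. At $y=1$, both $\Gamma(1)$ and $\log\Lambda(G_1)$ are zero. The last assertion follows from Theorem 2. ∎

*Proof of Theorem 7.* Let $\psi(y)=\delta\log y+\log\Lambda_0(z)$.

*Step 1: the formula.* The function $\Lambda_0$ is strictly increasing. On $[y_w,1]$, the function $\psi$ is therefore at most the positive number $\log\Lambda_0(z(y_w))$. For small $\delta$, the value $\psi(y_w/2)$ exceeds this number. So $\psi$ has a positive maximum, attained in $(0,y_w]$. By Theorem 6, this maximum is $R_{\rm E}(\delta)$.

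If $w=L-1$, then $\Lambda_0^L=\Lambda_0^{L-1}+z$. Hence
$$\Lambda_0'/\Lambda_0=\big(\Lambda_0^{L-1}(L\Lambda_0-L+1)\big)^{-1}$$
decreases with $z$, and $\delta(y)$ is strictly increasing. The derivative of $\psi$ with respect to $\log y$ is $\delta-\delta(y)$, and $\psi(1)=0$. So the same conclusion holds for all $0<\delta\le\delta(y_w)$, and the maximizer solves $\delta(y)=\delta$.

*Step 2: equality would give an optimal Markov chain.* Suppose that $R^{(m)}_{\rm MR}(\delta)=\max\psi$. We may assume that $m\ge L$. For each $\mathbf x$, the distribution $P_{\mathbf x,n}$ agrees, up to factors bounded independently of $n$, with the marginal of a stationary Markov chain $\mu$ of order at most $m$ on $\mathcal S$. Let $\nu$ be the image of $\mu$ under $W$, and let $h(\nu)$ be its entropy rate. Jensen's inequality in (5) gives
$$\Phi(\mathbf x,y)\le h(\nu)+\nu(0)\log z.\tag{7}$$

Take a maximizing sequence in Lemma 1, and pass to a subsequence along which $y$ and all word probabilities of $\mu$ converge. From now on, $y,\mu,\nu$ denote the limits. Since $\Phi\le\log\Lambda_0(z)$ and $\max\psi>0$, we have $0<y<1$. The limit $\mu$ is still Markov of order at most $m$, because the identities $\mu(abc)\mu(b)=\mu(ab)\mu(bc)$ for $|b|\ge m$ pass to the limit. The entropy rate is upper semicontinuous, so (7) gives
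$$h(\nu)+\nu(0)\log z\ge\max\psi-\delta\log y\ge\log\Lambda_0(z).$$

We now use the variational principle for a mixing shift of finite type [18, Theorem 1.22]. It states here that every stationary $\nu$ on $\mathcal S$ satisfies $h(\nu)+\nu(0)\log z\le\log\Lambda_0(z)$, with equality only for the Gibbs measure
$$\nu(u)=z^{\zeta(u)}\,\boldsymbol\ell^{\mathsf T}G_u\mathbf e\,/\,\Lambda_0^{|u|}.$$
The vectors $\boldsymbol\ell,\mathbf e$ are the Perron vectors of $G_1+zG_0$, with $\boldsymbol\ell^{\mathsf T}\mathbf e=1$, in the presentation of Lemma 5. Inverting $W$ gives
$$\mu(u)=\boldsymbol\ell^{\mathsf T}B_u\mathbf e,\qquad B_0=\frac{(1-r)G_0}{\Lambda_0},\quad B_1=\frac{G_1-rG_0}{\Lambda_0}.$$

*Step 3: this process is not Markov.* The Markov property gives a constant $\gamma$ such that $\mu(a1^{j+1}b)=\gamma\mu(a1^jb)$ for all binary words $a,b$ and all $j\ge m$. That is,
$$\boldsymbol\ell^{\mathsf T}B_aB_1^j(B_1-\gamma I)B_b\mathbf e=0\qquad(j\ge m).$$
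The matrix $B_1=-rC(-1/r)/\Lambda_0$ is invertible by Lemma 5. By Cayley–Hamilton, $I$ is a linear combination of the powers $B_1^j$ with $j\ge m$. Therefore $\mu(a1b)=\gamma\mu(ab)$ for all $a,b$.

Take $a=0^{L-w}1^{w-1}$ and $b=0$. The word $ab$ is forbidden, so $u=a1b=0^{L-w}1^w0$ has $\mu(u)=0$. However, $u\in\mathcal S$, and no other word $v\le u$ belongs to $\mathcal S$. Hence
$$0<\nu(u)=(1-y)^{\zeta(u)}\mu(u)=0,$$
a contradiction. ∎

## VI. Single-State Graph Presentation

Suppose that $\mathcal G$ has one state, with loops labelled by a set $\mathcal A\subseteq\Sigma^L$. Lengths are now multiples of $L$, and Lemma 3 gives $\Gamma(y)=\frac1L\log M(\mathcal A,y)$. So one quadratic program suffices for each $y$.

The $(L,w)$-*subblock energy constraint* studied in [1] takes for $\mathcal A$ all words of weight at least $w$. Here the program has an explicit solution for small $y$.

**Corollary 11.** *For this constraint, with $1\le w<L$ and $0<y\le1/w$,*
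$$\Gamma(y)=\frac1L\log\sum_{i=0}^{L-w}\binom Li\Big(\frac{1-y}{1+y}\Big)^i.$$

*Proof.* The case $y=1$ is trivial, so we apply Lemma 9. If $\mathrm{wt}(u)=w+j$, then
$$F(u)=\sum_{i=0}^j\binom{w+j}{i}(-r)^i=(1-r)^j\sum_{i=0}^j\binom{w-1+i}{i}(-y)^i.$$
The second equality groups the words $v\le u$ by the number of ones removed before the $w$-th retained one. For $y\le1/w$, the last sum alternates and its terms do not increase in absolute value. So it is nonnegative. ∎

## VII. Runlength-Limited Codes with Long Runs

We now show that the improvement over GV-MR can be large. Let $\mathcal S$ be the $(L-1,\infty)$-RLL constraint, so that ones are at least $L$ positions apart. A word of length $n$ has weight at most $n/L+1$, so the rate is zero for $\delta>2/L$.

**Theorem 12.** *Fix $0<\alpha<1$, and let $\tau=L^{-\alpha}$ and $\delta=2(1-\tau)/L$. As $L\to\infty$, both $R(\delta)$ and $R_{\rm E}(\delta)$ equal*
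$$(1-\alpha+o(1))\,L^{-1-\alpha}\log L.$$
*If $\alpha>2/3$, then $R^{(m)}_{\rm MR}(\delta)=O(L^{1-4\alpha})$ uniformly for $m\le L$. In that case, the energy bound exceeds these bounds by a factor $\Omega(L^{3\alpha-2}\log L)$.*

The source of the gap is as follows. Under the GV-MR distribution, the offset between the $i$-th ones of two independent words is a random walk, which returns to zero often. We instead let the spacing of the ones fluctuate on many scales.

The theorem follows from Theorem 2 and the next three lemmas. In each of them, $L$ is sufficiently large. We identify a word with the set of positions of its ones.

**Lemma 13.** *$R_{\rm E}(\delta)\ge\frac\tau L\big(\log(\tau L)-O(\log\log L)\big)$.*

*Proof.* Let $H=\lceil\log(1/\tau)\rceil$, and let $q$ be the largest even integer not exceeding $\tau L/\log^2L$. Then $q\ge2$ and $q2^{H+1}\le L$. Take independent variables $\eta_{h,j}$, each uniform on $\{0,\dots,q-1\}$. Following the multiscale idea of [17], set $X_0=0$ and
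$$X_i=X_{i-1}+L+\sum_{h=0}^H\eta_{h,\lceil i/2^h\rceil}.$$
Put $L'=L+(H+1)q$. Then $U=\{X_1,\dots,X_N\}$ is a random word in $\mathcal S_{NL'}$. Let $P$ be its law.

Fix any word $V\in\mathcal S_{NL'}$. For $i\ge0$ and $k\ge1$, we claim that
$$\Pr[X_{i+k}\in V\mid X_1,\dots,X_i]\le\pi_k:=\frac{2^{-h}}q,\qquad\text{where }h=\min\{H,\lfloor\log(k+1)\rfloor-1\}.\tag{8}$$
Since $k\ge2^{h+1}-1$, the indices $i+1,\dots,i+k$ contain a full dyadic block of length $2^j$ for each $0\le j\le h$. Choose one such block for each $j$, call its variable $\eta_j$, and condition on all the other variables. This fixes $X_1,\dots,X_i$, and leaves
$$X_{i+k}=\text{constant}+\sum_{j=0}^h2^j\eta_j.$$
The sum ranges over an interval of length less than $L$, so at most one of its values puts $X_{i+k}$ in $V$.

For the sum to take a given value, $\eta_0$ must have a prescribed parity. Given $\eta_0$, so must $\eta_1$, and so on up to $\eta_{h-1}$. The value of $\eta_h$ is then determined. Since $q$ is even, this proves (8).

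Put $\theta=2^{-H}\le\tau$. Each level $h<H$ occurs in (8) for $2^{h+1}$ values of $k$. Therefore
$$\sum_{k\ge1}\pi_k\mathrm e^{-\theta k}\le\frac{2H}q+\frac\theta q\sum_{k\ge1}\mathrm e^{-\theta k}\le\frac{2H+1}q.$$
Let $\lambda=q/(4H+2)$. Expanding $\prod_{i\le N}(1+\lambda\mathbf 1[X_i\in V])$ and applying (8) repeatedly, we obtain
$$\mathbb E(1+\lambda)^{|U\cap V|}\le\sum_{j\ge0}\lambda^j\sum_{k_1+\dots+k_j\le N}\pi_{k_1}\cdots\pi_{k_j}\le\mathrm e^{\theta N}\sum_{j\ge0}\Big(\lambda\sum_{k\ge1}\pi_k\mathrm e^{-\theta k}\Big)^j\le2\mathrm e^{\theta N}.$$

Now let $V$ be an independent copy of $U$, and take $y=(1+\lambda)^{-1/2}$. Since $d_H(U,V)=2N-2|U\cap V|$, we get $E_y(P)\le2\mathrm e^{\theta N}(1+\lambda)^{-N}$. Letting $N\to\infty$ gives
$$R_{\rm E}(\delta)\ge\Big(\frac1{L'}-\frac\delta2\Big)\log(1+\lambda)-\frac{\tau\log\mathrm e}L.$$
Finally, $1/L'-\delta/2\ge\frac\tau L\big(1-O(1/\log L)\big)$ and $\log(1+\lambda)=\log(\tau L)-O(\log\log L)$. ∎

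**Lemma 14.** *$R(\delta)\le\frac\tau L\log\big(\mathrm e(1+2\tau L)\big)$.*

*Proof.* We use a Singleton-type argument. Here $O(1)$ denotes terms bounded as $n\to\infty$. Consider a code in $\mathcal S_n$ with minimum distance at least $\lfloor\delta n\rfloor$, and let $\ell=\lceil\tau n\rceil+3L$.

Two words that agree on an interval of length $\ell$ are at distance at most $2((n-\ell)/L+2)\le\delta n-2$. So a codeword is determined by its restriction to any given such interval.

All codewords except at most one have weight at least $\lfloor\delta n\rfloor/2\ge(1-\tau)n/L-1$. Fix $\lceil1/(2\tau)\rceil$ disjoint intervals of length $\ell$. By averaging, each of these codewords has weight $N\ge(1-2\tau)\ell/L-O(1)$ on one of the intervals.

The number of words of weight $N$ in $\mathcal S_\ell$ is $\binom{N+b}{N}$, where $b=\ell-LN+L-1$. In our case $b\le2\tau\ell+O(1)$ and $N\le\ell/L+1$. The binomial coefficient is nondecreasing in both $N$ and $b$, so it is at most $(\mathrm e(1+2\tau L))^{\ell/L+o(n)}$. There are $O(n)$ choices of the interval and of $N$, and the lemma follows. ∎

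**Lemma 15.** *If $\alpha>2/3$, then $R^{(m)}_{\rm MR}(\delta)=R_{\rm MR}(\delta)=O(\tau^4L)$ for all $m\le L$.*

The proof is in the appendix.

## Appendix: The GV-MR Bound for Long Runs

We prove Lemma 15. For $m\le L$, each word of $\mathcal S_m$ has weight at most one. For $u\in\mathcal S_n$, we have $N_a(u)=\mathrm{wt}(u)+O(1)$ when $\mathrm{wt}(a)=1$, and $N_{0^m}(u)=n-m\,\mathrm{wt}(u)+O(1)$. So every $P_{\mathbf x,n}$ agrees with some $P_{x,n}$ up to bounded factors, and $R^{(m)}_{\rm MR}=R_{\rm MR}$.

Fix $x>0$ and let $a=1/\Lambda(C(x))$, so that $x=(1-a)a^{-L}$. Let $X_i$ and $X_i'$ be independent walks from zero with steps $L+\xi$, where $\Pr[\xi=j]=(1-a)a^j$ for $j\ge0$. Write $b=\mathbb E\xi$, so that $\operatorname{Var}\xi=b(b+1)$. Let $U,V\in\mathcal S_n$ record the points that the two walks visit in $\{1,\dots,n\}$.

Up to factors bounded independently of $n$, a possible value $u$ of $U$ has probability $x^{\mathrm{wt}(u)}a^n$. The same estimate holds for $P_{x,n}(u)$. Thus (2) gives, for every $0<y\le1$,
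$$\delta\log y+\Phi(x,y)\le\liminf_n-\tfrac1n\log\Pr[d_H(U,V)\le\delta n].\tag{9}$$

If $b>2\tau L$, then $1/(L+b)<\delta/2$. The probability in (9) then tends to one, by the law of large numbers for the weights. So assume that $b\le2\tau L$.

The standard deviation of $X_i$ is at most $3\tau L\sqrt i$. By Chebyshev's inequality, some set of at most $13\tau L\sqrt{i+1}$ integers carries at least three quarters of its mass. Cauchy–Schwarz gives
$$\Pr[X_i=X_i']\ge\frac1{\beta\sqrt{i+1}},\qquad\text{where }\beta=24\tau L.$$
Let $T$ be the first $i\ge1$ with $X_i=X_i'$. Decomposing according to the last meeting up to step $k$, we have
$$1=\sum_{i=0}^k\Pr[X_i=X_i']\Pr[T>k-i]\ge\frac{\sqrt{k+1}}\beta\Pr[T>k].$$

Set $K=\lfloor(16\beta\tau)^{-2}\rfloor$. Then $\Pr[T>K]\le16\beta^2\tau=O(\tau^3L^2)$. Since $\alpha>2/3$, this is at most $1/2$ for large $L$. Wald's identity gives
$$\mathbb EX_{\min(T,K)}\le2L\sum_{k=0}^{K-1}\frac\beta{\sqrt{k+1}}\le4L\beta\sqrt K\le\frac L{4\tau}.$$
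Hence $\mathbb E[X_T\mid T\le K]\le L/(2\tau)$.

Let $J=\lceil\tau n/L\rceil$. The excursions between successive meetings are i.i.d. So, with probability at least $(1-16\beta^2\tau)^J$, each of the first $J$ excursions takes at most $K$ steps. Given this event, the position of the $J$-th meeting has mean at most $n/2+O(1)$. By Markov's inequality, it is at most $n$ with conditional probability at least $1/3$ when $n$ is large.

In that case $d_H(U,V)\le2n/L-2J\le\delta n$. The right side of (9) is therefore at most
$$-\frac\tau L\log(1-16\beta^2\tau)=O(\tau^4L),$$
uniformly in $x$. Lemma 1 completes the proof. ∎
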